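# Trading variables for rounds of cuts in extended LP formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a 0-1 mixed-integer set with $n$ binary variables, one can add continuous variables to its LP relaxation without changing the projection, and then generate cuts in the larger space. Bodur, Dash and Günlük proved that $n-1$ well-chosen variables make the elementary split closure integral. In this paper we show that, for every $q$, there is such a formulation with $q$ additional variables for which $\lceil n/(q+1)\rceil$ rounds of elementary split cuts give the integer hull. In the worst case no choice of $q$ variables does better, even with all split cuts or with the Lovász-Schrijver, Sherali-Adams or Lasserre hierarchies (with multipliers in the binary variables). Our construction uses an outer description of the relaxation and the inequalities to be derived, and needs no list of extreme points. The lower bound for the hierarchies rests on an elimination theorem: projecting $q$ continuous variables out of a polytope multiplies the level of a Sherali-Adams or Lasserre infeasibility certificate by at most $q+1$.

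## 1 Introduction

The strength of a cutting plane procedure depends on the space in which it is applied. An *extended LP formulation* of a mixed-integer set is a polyhedron with additional continuous variables whose projection is exactly the LP relaxation of the set. It gives the same LP bound as the original formulation, but cuts that involve the new variables can be much stronger.

Bodur, Dash and Günlük [2] proved that every 0-1 mixed-integer set with $n$ binary variables has an extended LP formulation with $n-1$ additional variables whose elementary split closure is integral. They build it from the extreme points and rays of the relaxation. They also prove that $n-1$ variables can be necessary, by an argument that covers one round of elementary splits. In [3] the same authors apply split cuts to the Lovász-Schrijver lifting and, lifting anew at each step, reach the integer hull in $\lceil n/2\rceil$ steps. Formulations whose new variables are binary are studied by Dash, Günlük and Hildebrand [8].

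Without additional variables, $n$ rounds of elementary split cuts suffice [1]. Cropped cubes [4] show that $n$ steps can be necessary for split cuts [6], the Lovász-Schrijver operators [5], the Sherali-Adams hierarchy [13] and the Lasserre hierarchy [11]. These results leave open what happens between $0$ and $n-1$ additional variables, and whether stronger procedures need fewer of them.

We answer both questions. With $q$ additional variables, the worst-case rank of the best extended LP formulation is exactly $\lceil n/(q+1)\rceil$ for each of these procedures. Equivalently, $\lceil n/r\rceil-1$ additional variables are sufficient, and sometimes necessary, to finish in $r$ steps. For example, a single variable halves the worst-case rank. The case $r=1$ contains the theorem of [2], and shows that neither general split cuts nor the semidefinite operators can save even one variable. For $t$-branch split cuts the worst-case rank is $\lceil n/(t(q+1))\rceil$. As in [18], the hierarchies multiply constraints by polynomials in the binary variables only.

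Our formulations are given by explicit inequalities. Suppose the relaxation has $m$ rational constraints and we are given $p$ rational valid inequalities for a nonempty mixed-integer set. Then a formulation with $n-1$ additional variables and $m+2p+3(n-1)$ constraints, whose elementary split closure satisfies all $p$ inequalities, can be written in polynomial time.

The lower bounds come from two results about arbitrary polytopes. First, split cuts with $q$ additional variables are no stronger than $(q+1)$-branch split cuts without them. Second, a level-$r$ Sherali-Adams or Lasserre certificate of infeasibility in the extended space yields one of level $r(q+1)$ in the original space. Eliminating one variable at a time would give level $2^qr$. We eliminate all of them at once with a determinantal identity.

## 2 Preliminaries

Let $n\ge1$ and $[n]=\{1,\dots,n\}$. Except in Section 4.1, $P\subseteq[0,1]^n\times\mathbb R^k$ is a polyhedron, not necessarily pointed. Its points are written $z=(x,w)$, and $P^{IP}=P\cap(\{0,1\}^n\times\mathbb R^k)$. An *extended LP formulation of $P$ with $q$ additional variables* is a polyhedron $Q$ of points $(z,y)\in\mathbb R^{n+k}\times\mathbb R^q$ with $\operatorname{proj}_z(Q)=P$.

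If $P$ is a polytope, the convex hull of one pre-image of each extreme point is an extended LP formulation contained in $Q$. All procedures below are monotone under inclusion. In proving lower bounds for a polytope $P$, we may therefore assume that $Q$ is a polytope.

### 2.1 Split closures

For $\pi\in\mathbb Z^n$ and $\gamma\in\mathbb Z$, the split set $S(\pi,\gamma)$ is defined by $\gamma<\pi^Tx<\gamma+1$. We regard such sets as subsets of larger spaces by leaving the other variables free. For a collection of sets $\mathcal L$ and a convex set $K$, let
$$\mathcal L(K)=\bigcap_{L\in\mathcal L}\operatorname{conv}(K\setminus L),$$
and let $\mathcal L^r(K)$ be the $r$th iterate. We write $\mathcal L_t$ for the collection of unions of $t$ members of $\mathcal L$, with repetitions allowed.

Let $\mathcal S$ be the collection of all split sets, and let $\mathcal E=\{S(e_i,0):i\in[n]\}$ be the elementary ones. Then $\mathcal S_t(K)$ is the closure under the $t$-branch split cuts of Li and Richard [14].

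### 2.2 Lift-and-project hierarchies

Let $K\subseteq[0,1]^n\times\mathbb R^d$ be convex, with points $(x,u)$, and let $K^*$ be the cone of affine functions that are nonnegative on $K$. We work in the finite-dimensional space of functions on $\{0,1\}^n\times\mathbb R^d$ that are affine in $u$. In particular, $x_i^2=x_i$. A *literal* is one of the functions $x_i$ and $1-x_i$.

For the Sherali-Adams hierarchy [18], let $\Sigma_r$ be the convex cone generated by products of at most $r$ literals. For the Lasserre hierarchy [12], let $\Sigma_r$ be generated by squares of polynomials in $x$ of degree at most $r$. The first cone is contained in the second, as a product of literals equals its square. In both cases
$$1\in\Sigma_r\subseteq\Sigma_{r+1},\qquad \Sigma_r\cdot\Sigma_s\subseteq\Sigma_{r+s}.\tag{1}$$
Define
$$C_r(K)=\Big\{\sigma_0+\sum_{j\ge1}\sigma_jg_j:\ \sigma_0\in\Sigma_{r+1},\ \sigma_j\in\Sigma_r,\ g_j\in K^*\Big\},$$
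where the sums are finite. The relaxation $\mathrm{SA}^r(K)$, respectively $\mathrm{Las}^r(K)$, consists of the points $(E(x),E(u))$, where $E$ is a linear functional with $E(1)=1$ and $E\ge0$ on $C_r(K)$. If $K$ is a polyhedron, Farkas' lemma allows the $g_j$ to be restricted to a defining system. Our Lasserre levels are numbered as in [11].

The Lovász-Schrijver operator [15] is $\mathrm{LS}(K)=\mathrm{SA}^1(K)$. The operator $\mathrm{LS}_+$ also requires $E(p^2)\ge0$ for all affine functions $p$ of $x$.

We call $\mathcal E,\mathcal S,\mathrm{LS},\mathrm{LS}_+,\mathrm{SA},\mathrm{Las}$ the *standard procedures*. We write $R^r(K)$ for the $r$th iterate of one of the first four, or the $r$th level of one of the last two. The sets $R^r(K)$ and $\mathcal S_t^r(K)$ are convex, lie in the topological closure of $K$, and contain every point of $K$ with binary $x$. The *rank* of $Q$ is the least $r$ for which $R^r(Q)$ projects onto $\operatorname{conv}(P^{IP})$.

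The next two facts are standard for pure 0-1 sets; see [13] for the first. We give proofs because continuous variables are present.

**Lemma 2.1.** *If $K$ is a polyhedron, then $\mathrm{Las}^r(K)$ is contained in $\mathrm{SA}^r(K)$, $\mathrm{LS}_+^r(K)$ and $\mathrm{LS}^r(K)$.*

*Proof.* The first inclusion follows from the inclusion between the cones $\Sigma_r$. For the others it suffices, by induction, to show that $\mathrm{Las}^r(K)\subseteq\mathrm{LS}_+(\mathrm{Las}^{r-1}(K))$ for $r\ge1$.

Let $E$ define a point of $\mathrm{Las}^r(K)$, let $\ell$ be a literal and let $\eta>0$. By (1), the functional $f\mapsto E((\ell+\eta)f)$ is nonnegative on $C_{r-1}(K)$ and positive at $1$. After scaling, it defines a point of $\mathrm{Las}^{r-1}(K)$. Hence $E((\ell+\eta)g)\ge0$ for all $g\in\mathrm{Las}^{r-1}(K)^*$. Letting $\eta\to0$ gives $E(\ell g)\ge0$, and adding this for two complementary literals gives $E(g)\ge0$. Finally, $E$ is nonnegative on products of two literals and on squares of affine functions of $x$. □

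**Lemma 2.2.** *Let $K$ be a polytope and $R\in\{\mathrm{SA},\mathrm{Las}\}$. Then $R^r(K)=\emptyset$ if and only if $-1\in C_r(K)$.*

*Proof.* The "if" part is clear. For the converse, we first note that every $\sigma\in\Sigma_s$ satisfies $\lambda-\sigma\in\Sigma_s$ for some $\lambda>0$. For products of literals this follows from
$$1-\ell_1\cdots\ell_s=\sum_i\ell_1\cdots\ell_{i-1}(1-\ell_i).$$
For a square $p^2$, write $p=\sum_i a_i\mu_i$ with monomials $\mu_i$ of degree at most $s$. Then $(\sum a_i^2)(\sum\mu_i^2)-p^2\in\Sigma_s$ by Lagrange's identity, and $1-\mu_i^2=(1-\mu_i)^2\in\Sigma_s$.

As $K$ is bounded, each $g\in K^*$ satisfies $\rho-g\in K^*$ for some $\rho>0$. Moreover, $\lambda\rho-\sigma g=\rho(\lambda-\sigma)+\sigma(\rho-g)$. So for each $c\in C_r(K)$ there is a constant $\lambda_c$ with $\lambda_c-c\in C_r(K)$.

Suppose $-1\notin C_r(K)$. Then this convex cone is a proper subset of its span, so some nonzero functional $E$ on the span is nonnegative on it. Since $0\le E(c)\le\lambda_cE(1)$ for all $c\in C_r(K)$, we have $E(1)>0$. Scaling $E$ and extending it linearly gives a point of $R^r(K)$. □

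## 3 Mixed-integer sets with 0-1 variables

For $I\subseteq[n]$ and $a\in\{0,1\}^I$, define
$$\Delta_a(x)=\sum_{i\in I:\,a_i=0}x_i+\sum_{i\in I:\,a_i=1}(1-x_i),\qquad \phi_I(x)=\sum_{i\in I}\min\{x_i,1-x_i\}=\min_{a\in\{0,1\}^I}\Delta_a(x).$$
On $[0,1]^n$ the function $\phi_I$ is concave and nonnegative, and it vanishes exactly when $x_I$ is binary. We need two lemmas. The first shows that each round removes one index from a term $\phi_I$.

**Lemma 3.1.** *Let $K\subseteq[0,1]^n\times\mathbb R^d$ be convex, and let $f$ be affine with $f+\phi_I\ge0$ on $K$. If $|I|\le r$, then $f\ge0$ on $R^r(K)$ for every standard procedure $R$. If $|I|\le rt$, then $f\ge0$ on $\mathcal S_t^r(K)$.*

*Proof.* The hypothesis says that $f+\Delta_a\in K^*$ for all $a\in\{0,1\}^I$. Let $\delta_a$ be the product of $|I|$ literals that indicates $x_I=a$. For binary $x$ we have $\delta_a\Delta_a=0$ and $\sum_a\delta_a=1$. Therefore
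$$f=\sum_a\delta_a(f+\Delta_a)\in C_{|I|}(K),\tag{2}$$
which proves the claim for SA and Las.

Now let $\emptyset\ne J\subseteq I$ and $a\in\{0,1\}^{I\setminus J}$. The affine function $f'=f+\Delta_a$ satisfies $f'+\phi_J\ge0$ on $K$. Hence $f'\ge0$ on $K\setminus\bigcup_{i\in J}S(e_i,0)$. If $|J|\le t$, it follows that $f'\ge0$ on $\mathcal S_t(K)$. If $|J|=1$, then $f'\ge0$ on $\mathcal E(K)$ and, by (2), on $\mathrm{LS}(K)$ and $\mathrm{LS}_+(K)$. As $a$ is arbitrary, $f+\phi_{I\setminus J}\ge0$ holds after one round in each case. Repeating this step proves the claim. □

Let $f_1(z)\ge0,\dots,f_p(z)\ge0$ be linear inequalities valid for $P^{IP}$. If $P^{IP}=\emptyset$, we take $p=1$ and $f_1=-1$. The second lemma is an exact penalty argument of the kind introduced by Raghavachari [16].

**Lemma 3.2.** *There is an $M>0$ such that $f_j/M+\phi_{[n]}\ge0$ on $P$ for all $j$. For rational data, such an $M$ can be computed in polynomial time from the $f_j$ and an inequality description of $P$.*

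*Proof.* Assume $P\ne\emptyset$ and write $P=\operatorname{conv}(V)+\operatorname{rec}(P)$ with $V$ finite. Each $v\in V$ either belongs to $P^{IP}$, so that $f_j(v)\ge0$, or has $\phi_{[n]}(v)>0$. For large $M$ the inequalities therefore hold on $V$, and by concavity on $\operatorname{conv}(V)$.

A recession direction of $P$ has zero $x$-part. It thus leaves $\phi_{[n]}$ unchanged and maps $P^{IP}$ into itself. If $P^{IP}\neq\emptyset$, validity implies that no $f_j$ decreases along this direction. Otherwise $f_1$ is constant. So the inequalities hold on $P$.

For rational data, $V$ can be chosen with all numerators and denominators at most $2^\nu$ in absolute value, where $\nu$ is an explicit polynomial in the input size [17, Theorem 10.2]. Then $\phi_{[n]}(v)$ is zero or at least $2^{-\nu}$. Hence $M=4^\nu(1+\max_j\|f_j\|_1)$ works, where $\|f_j\|_1$ sums the absolute values of all coefficients, including the constant. □

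The same decomposition gives $\operatorname{conv}(P^{IP})=\operatorname{conv}(V\cap P^{IP})+\operatorname{rec}(P)$. The integer hull is thus a polyhedron, and the $f_j$ may be chosen to describe it.

Partition $[n]$ into $q+1$ possibly empty sets $I_0,\dots,I_q$, and define
$$\begin{aligned}Q=\Big\{(z,y)\in P\times\mathbb R^q:\quad&0\le y_i\le\phi_{I_i}(x),&&i=1,\dots,q,\\&f_j(z)/M+\textstyle\sum_{i=1}^qy_i+\phi_{I_0}(x)\ge0,&&j=1,\dots,p\ \Big\}.\end{aligned}\tag{3}$$
A constraint containing $\phi_I$ stands for $2^{|I|}$ linear inequalities, one for each $\Delta_a$. The idea of variables that measure fractionality and are driven to zero by cuts comes from [2], as does the observation that the last such variable can be omitted. Together, the two lemmas give our upper bound.

**Theorem 3.3.** *Let $P$ be defined by $m$ inequalities, let $r(q+1)\ge n$, and choose the partition with all $|I_i|\le r$. Then $Q$ is an extended LP formulation of $P$ with $q$ additional variables and at most $m+(2^r+1)q+2^rp$ inequalities. For every standard procedure $R$, the points of $R^r(Q)$ satisfy $y=0$ and $f_j(z)\ge0$ for all $j$. In particular, if the $f_j$ describe $\operatorname{conv}(P^{IP})$, then*
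$$R^r(Q)=\operatorname{conv}(P^{IP})\times\{0\}.$$
*If instead $rt(q+1)\ge n$ and all $|I_i|\le rt$, the same holds for $\mathcal S_t^r(Q)$, with $2^{rt}$ in place of $2^r$.*

*Proof.* Given $z\in P$, put $y_i=\phi_{I_i}(x)$. Then $\sum_iy_i+\phi_{I_0}(x)=\phi_{[n]}(x)$, so $(z,y)\in Q$ by Lemma 3.2. Hence $\operatorname{proj}_z(Q)=P$. The count of inequalities can be read from (3).

Apply Lemma 3.1 with $f=-y_i$ and $I=I_i$. As $y\ge0$ on $Q$, this gives $y=0$ on $R^r(Q)$. Applying it with $f=f_j/M+\sum_iy_i$ and $I=I_0$ then gives $f_j\ge0$ on $R^r(Q)$.

Conversely, if $z\in P^{IP}$, then $(z,0)$ is a point of $Q$ with binary $x$. So the convex set $R^r(Q)$ contains $\operatorname{conv}(P^{IP})\times\{0\}$. The proof for $\mathcal S_t$ is identical. □

For $r=1$ and $q=n-1$ we recover [2, Theorem 3.4], now with an explicit system of $m+2p+3(n-1)$ inequalities. If $P^{IP}$ is known to be empty, the description of $P$ is the only input. In general some further input is needed. One can optimize over $\mathcal E(Q)$ in polynomial time [1], so a polynomial-time construction from $P$ alone that always made $\mathcal E(Q)$ integral would imply $\mathsf P=\mathsf{NP}$.

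## 4 The effect of a bounded number of additional variables

We now bound what $q$ additional variables can achieve, first for cuts and then for the hierarchies. We then apply the bounds to a cropped cube.

### 4.1 Cuts for general mixed-integer sets

In this subsection the $x$ variables are general integer variables. Radon's lemma is used in [2, Lemma 3.6] to treat elementary splits on the cropped cube. Helly's theorem extends that idea to all polytopes, all splits and any number of rounds.

**Theorem 4.1.** *Let $K\subseteq\mathbb R^{n+k}\times\mathbb R^q$ be compact and convex, and let $\mathcal L$ be a nonempty collection of open subsets of $\mathbb R^{n+k}$. Then*
$$\mathcal L_{q+1}(\operatorname{proj}_zK)\subseteq\operatorname{proj}_z\mathcal L(K).$$
*Consequently, if $Q$ is an extended LP formulation of a polytope $P$ with $q$ additional variables, then $\mathcal S_{t(q+1)}^r(P)\subseteq\operatorname{proj}_z\mathcal S_t^r(Q)$ for all $r$ and $t$.*

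*Proof.* Let $z\in\mathcal L_{q+1}(\operatorname{proj}_zK)$. For $L\in\mathcal L$, the set
$$Y_L=\{y\in\mathbb R^q:(z,y)\in\operatorname{conv}(K\setminus L)\}$$
is compact and convex. Given $L_0,\dots,L_q\in\mathcal L$, write $z$ as a convex combination $\sum_i\lambda_iz^i$ of points of $\operatorname{proj}_zK$ outside $L_0\cup\dots\cup L_q$. Choose pre-images $(z^i,y^i)\in K$. Then $\sum_i\lambda_iy^i$ lies in $Y_{L_0}\cap\dots\cap Y_{L_q}$. By Helly's theorem, some $y$ lies in all the sets $Y_L$, and so $(z,y)\in\mathcal L(K)$.

For the last claim, assume that $Q$ is a polytope. Every $\mathcal S_t^r(Q)$ is then compact and convex, and the claim follows by induction on $r$. □

In the other direction, the count $n-1$ has an analogue for general integer variables. The strongest formulation of [2, Theorem 5.1] has one additional variable for each extreme point of a polytope. For a single inequality, the number of disjunctions bounds the number of variables needed.

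**Proposition 4.2.** *Let $P$ be a polytope and let $\mathcal L$ consist of $h\ge1$ split sets. Suppose that an affine function $f(z)$ is nonnegative on $\mathcal L(X)$ for some extended LP formulation $X$ of $P$. Then it is nonnegative on $\mathcal L(Q)$ for some extended LP formulation $Q$ with $h-1$ additional variables.*

*Proof.* Let $\mathcal L=\{L_1,\dots,L_h\}$ and assume that $X$ is a polytope. Each $X_j=\operatorname{conv}(X\setminus L_j)$ is then a polytope. If $\bigcap_jX_j\neq\emptyset$, Farkas' lemma gives $f=g_1+\dots+g_h$, where $g_j$ is affine and nonnegative on $X_j$. Otherwise it gives such a representation of $-1$. This yields one of $f=(f+c)+c\cdot(-1)$, where $c>0$ is chosen with $f+c\ge0$ on $X$.

Let $Q$ be the image of $X$ under the map that keeps $z$ and sets $y_j=g_j$ for $j<h$. Then $y_j\ge0$ on $Q\setminus L_j$ for $j<h$, and $f-\sum_{j<h}y_j\ge0$ on $Q\setminus L_h$. These cuts add up to $f\ge0$. □

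### 4.2 Sherali-Adams and Lasserre relaxations

At level $r$ the unknowns include the products of $y$ with many monomials in $x$, so the Helly argument no longer takes place in $\mathbb R^q$. We work with certificates instead. The main tool decomposes a linear dependence into fixed nonnegative dependences, using weights that are products of its own entries.

For $q=1$ this is the pairing used in Fourier-Motzkin elimination. Domansky [9] gives a decomposition of this kind for distributions in the plane. For $s\in\mathbb R^m$ and $B\subseteq[m]$, write $s^B=\prod_{j\in B}s_j$.

**Lemma 4.3.** *Let $q\ge1$ and $\beta_1,\dots,\beta_m\in\mathbb R^q$, where the first $2q$ vectors are $\pm e_1,\dots,\pm e_q$. Let $W=\{s\in\mathbb R^m:\sum_js_j\beta_j=0\}$. There are numbers $c_B\ge0$ and vectors $u^D\in W\cap\mathbb R^m_+$ such that*
$$\Big(\sum_{|B|=q}c_Bs^B\Big)\,s=\sum_{|D|=q+1}s^Du^D\qquad\text{for all }s\in W.\tag{4}$$
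*Moreover, $c_B=1$ for some $B\subseteq[2q]$.*

*Proof.* Choose $\xi\in\mathbb R^q$ outside the span of any $q-1$ of the vectors $\beta_j$. Let $\beta_B$ be the matrix with columns $\beta_j$, $j\in B$. Call a $q$-set $B$ *feasible* if $\xi$ lies in the cone of these columns. By the choice of $\xi$, the matrix $\beta_B$ is then nonsingular.

Put $c_B=|\det\beta_B|$ for feasible $B$, and $c_B=0$ otherwise. The signed unit vectors that match the signs of $\xi$ form a feasible set with $c_B=1$.

For feasible $B$ and $j\notin B$, let $d^{B,j}$ be the unique vector in $W$ that is supported on $B\cup\{j\}$ and has $j$th entry $1$. Every $s\in W$ satisfies $s=\sum_{j\notin B}s_jd^{B,j}$, because the difference lies in $W$ and is supported on $B$. Multiplying by $c_Bs^B$ and summing over feasible $B$ gives (4) with
$$u^D=\sum_{j\in D:\ D\setminus j\text{ feasible}}|\det\beta_{D\setminus j}|\;d^{D\setminus j,\,j}\ \in W.\tag{5}$$

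It remains to show that $u^D\ge0$. We may assume that (5) has at least one term. Then $\beta_D$ has rank $q$, and
$$\Lambda=\{\lambda\in\mathbb R^D_+:\beta_D\lambda=\xi\}$$
is the nonempty intersection of a line with the orthant. By the choice of $\xi$, each point of $\Lambda$ has at most one zero entry. The endpoints of $\Lambda$ therefore correspond bijectively to the terms of (5), with the term $j$ corresponding to the point with $\lambda_j=0$. At that point all other entries are positive, so $d^{D\setminus j,j}$ points into $\Lambda$. Thus $\Lambda$ is a ray or a segment of positive length.

If $\Lambda$ is a ray, then (5) has one term. It is a recession direction of a subset of the orthant, so it is nonnegative.

If $\Lambda$ is a segment, then (5) has two terms, and they point in opposite directions. By Cramer's rule, the $i$th entry of either term has absolute value $|\det\beta_{D\setminus i}|$ for each $i\in D$. The two terms cancel, and $u^D=0$. □

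**Theorem 4.4.** *Let $P\subseteq[0,1]^n\times\mathbb R^k$ be a polytope, let $Q$ be an extended LP formulation of it with $q$ additional variables, and let $R\in\{\mathrm{SA},\mathrm{Las}\}$. If $R^r(Q)=\emptyset$, then $R^{r(q+1)}(P)=\emptyset$.*

*Proof.* We may assume that $q\ge1$ and that $Q$ is a polytope. By Lemma 2.2,
$$-1=\sigma_0+\sum_{j=1}^m\sigma_jg_j,\qquad\sigma_0\in\Sigma_{r+1},\quad\sigma_j\in\Sigma_r,\quad g_j\in Q^*.\tag{6}$$
Choose $\rho>0$ so that the $2q$ functions $\rho\pm y_i$ belong to $Q^*$. Their sum is $2q\rho$. Multiplying (6) by $1+2q\rho$ and adding these functions gives another identity of the form (6). We may thus assume that they are $g_1,\dots,g_{2q}$, and that $\sigma_1=\dots=\sigma_{2q}=1$.

Let $\beta_j$ be the vector of $y$-coefficients of $g_j$, and apply Lemma 4.3. Comparing the coefficients of $y$ in (6) shows that $\sigma(x)=(\sigma_1(x),\dots,\sigma_m(x))$ lies in $W$ for every $x\in\{0,1\}^n$. Define
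$$J=\sum_{|B|=q}c_B\sigma^B,\qquad g_D=\sum_{j=1}^mu^D_jg_j.$$
One term of $J$ equals $1$, so $J-1\in\Sigma_{rq}$ by (1). As $u^D\in W$, the function $g_D$ does not depend on $y$. As $u^D\ge0$, it is nonnegative on $Q$. Hence $g_D\in P^*$.

Applying (4) with $s=\sigma(x)$ at each binary $x$ gives $J\sum_{j\ge1}\sigma_jg_j=\sum_D\sigma^Dg_D$. Multiplying (6) by $J$ and rearranging, we obtain
$$-1=\big[(J-1)+J\sigma_0\big]+\sum_{|D|=q+1}\sigma^Dg_D.$$
By (1), the bracket lies in $\Sigma_{r(q+1)+1}$ and each $\sigma^D$ lies in $\Sigma_{r(q+1)}$. So $-1\in C_{r(q+1)}(P)$. □

Theorem 4.4 transfers known lower bounds to extended LP formulations. For example, let $n$ be odd and $P=\{x\in[0,1]^n:\sum_ix_i=n/2\}$. Grigoriev [10] showed that $\mathrm{Las}^r(P)\ne\emptyset$ for $r<(n-1)/2$. Therefore $\mathrm{Las}^r(Q)=\emptyset$ requires $r(q+1)\ge(n-1)/2$. The condition in Theorem 3.3 is thus tight up to a constant factor even for a single equation.

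### 4.3 The cropped cube

For an exact bound we use
$$P_n=\{x\in[0,1]^n:\ \Delta_a(x)\ge2^{-n}\ \text{ for all }a\in\{0,1\}^n\},$$
which has no integer points. The facts we need in the original space are known, and we include their short proofs. Part (i) below is due to Kurpisz, Leppänen and Mastrolilli [11], with a slightly different constant. Part (ii) uses the rounding of half-integral points that Cornuéjols and Li [6] apply to one split, and Dash and Dubey [7] to several.

**Lemma 4.5.** *(i) $\mathrm{Las}^r(P_n)\ne\emptyset$ if $r<n$. (ii) $\mathcal S_s^r(P_n)\ne\emptyset$ if $rs<n$.*

*Proof.* (i) Let $E$ be the average over $\{0,1\}^n$. Only the constraints $\Delta_a\ge2^{-n}$ need to be checked. A polynomial $p$ of degree less than $n$ satisfies $\sum_x(-1)^{x_1+\dots+x_n}p(x)=0$. By the Cauchy-Schwarz inequality, $p(a)^2\le(2^n-1)\sum_{x\ne a}p(x)^2$. Hence
$$\sum_xp(x)^2\big(\Delta_a(x)-2^{-n}\big)\ \ge\ -2^{-n}p(a)^2+(1-2^{-n})\sum_{x\ne a}p(x)^2\ \ge\ 0.$$

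(ii) Let $H_j$ be the set of points of $\{0,\frac12,1\}^n$ with at least $j$ entries equal to $\frac12$. We claim that $H_j\subseteq K$ implies $H_{j+s}\subseteq\mathcal S_s(K)$.

Let $x\in H_{j+s}$ and $F=\{i:x_i=\frac12\}$. Take $s$ split sets with normals $\pi^1,\dots,\pi^s$, and let $v_i\in\mathbb F_2^s$ be $(\pi^1_i,\dots,\pi^s_i)$ reduced modulo $2$. Express $\sum_{i\in F}v_i$ in a basis chosen among the $v_i$, $i\in F$. This gives $G\subseteq F$ with $|G|\le s$ and $\sum_{i\in F\setminus G}v_i=0$.

The two points $x\pm\frac12\sum_{i\in G}e_i$ belong to $H_j$, and every $\pi^l$ takes integer values on them. They therefore avoid all $s$ split sets. As $x$ is their midpoint, the claim holds.

Since $H_1\subseteq P_n$, we get $H_{1+rs}\subseteq\mathcal S_s^r(P_n)$, and $H_{1+rs}\ne\emptyset$ when $rs<n$. □

**Theorem 4.6.** *Let $Q$ be any extended LP formulation of $P_n$ with $q$ additional variables. If $r(q+1)<n$, then $R^r(Q)\ne\emptyset$ for every standard procedure $R$. If $rt(q+1)<n$, then $\mathcal S_t^r(Q)\ne\emptyset$.*

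*Proof.* The claim for $\mathcal S_t$ follows from Theorem 4.1 and Lemma 4.5(ii) with $s=t(q+1)$. The case $t=1$ covers $\mathcal S$, and hence $\mathcal E$. The claim for Las follows from Theorem 4.4 and Lemma 4.5(i). Lemma 2.1 then covers SA, LS and $\mathrm{LS}_+$. □

Theorems 3.3 and 4.6 give the exact trade-off.

**Corollary 4.7.** *Let $n\ge1$ and $q\ge0$. For each 0-1 mixed-integer set with $n$ binary variables, take the least rank of an extended LP formulation with $q$ additional variables. The maximum of this quantity over all such sets is*
$$\Big\lceil\frac n{q+1}\Big\rceil\ \text{ for each standard procedure},\qquad\Big\lceil\frac n{t(q+1)}\Big\rceil\ \text{ for $t$-branch split cuts}.$$

## 5 Concluding remarks

We have shown that $q$ additional continuous variables divide the worst-case rank of a 0-1 mixed-integer set by $q+1$, up to rounding. Elementary split cuts attain this bound, and the other standard procedures do not improve on it. The lower bound holds however many inequalities the formulation has.

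Three questions are left open. Formulation (3) uses $2^r$ inequalities for each term $\phi_I$, and we do not know when this factor can be avoided with the same number of variables. Theorem 4.4 concerns infeasibility, and we do not claim an analogue for derivations of arbitrary valid inequalities. Finally, our lower bound does not cover hierarchies whose multipliers also involve the continuous variables.
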